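\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\stmt}[1]{\medskip\noindent\textit{#1}.\ }

\begin{document}

\title{\bf Separation Thresholds for High-Dimensional Cluster Significance
Testing under a Unimodal Null Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster significance test asks whether groups found in $n$ observations of $p$
features could have come from one unimodal distribution. Helgeson and Bair showed
that the p-value of their UNPCI test tends to zero for certain widely separated
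Gaussian mixtures, with $n$ fixed and $p\to\infty$. For independent noise features
with known variances and bounded kurtosis, we replace their hypotheses by one weaker
condition, which is also necessary when no feature dominates. We then ask when the
same conclusion is possible for a p-value that is valid under every unimodal density,
in either the star or the convex (quasi-concave) sense. Consider two Gaussian clusters
with known common covariance, at Mahalanobis distance $\Delta$. For fixed $n$, with at
least two observations in each cluster, it is possible if and only if
$\Delta/p\to\infty$. When $n\to\infty$, the sharp threshold is $2p/\sqrt{2\log n}$ for
the star unimodal null if $\log n=o(p)$, and $p/\sqrt{2\log n}$ for the convex
unimodal null if $n=o(p^{1/3})$. The second threshold remains correct up to a factor
of order $\log^2 n$ whenever $\log n=o(p^{1/5})$.
\end{abstract}

\noindent{\it Keywords:} Cluster Index; Detection Boundary; High-Dimension,
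Low-Sample Size Data; Quasi-Concave Density; Unimodality

\section{Introduction}

A clustering algorithm returns groups whether or not the population contains any, so
its output needs to be tested. A Gaussian null hypothesis is convenient for this
purpose, but it can be rejected for reasons that have nothing to do with clustering.
\citet{HB} therefore defined a cluster as a unimodal distribution. Their unimodal
non-parametric cluster index (UNPCI) test compares the two-means cluster index of the
data with that of reference samples drawn from unimodal kernel density estimates.

Their main result for high-dimension, low-sample size data is their Theorem 5. It
concerns a fixed number of observations from $N(0,D)$ and $N(\mu,D)$, where
$\mu=(a,\dots,a)^T$, and $D$ is known and diagonal with bounded entries and
$\tr D=O(p^\beta)$ for some $\beta<1$. If the kernel bandwidths are bounded, the
p-value tends to zero as $p\to\infty$. The trace condition forces the average noise
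variance to vanish, so even $D=I$ is excluded. The theorem also leaves open whether
a small p-value is evidence against unimodality, since it says nothing about size.

We improve this result in both respects. We first give a weaker condition for the
consistency of UNPCI. It allows non-Gaussian noise, needs no assumption on the trace
or the bandwidths, and is necessary when $n$ is fixed and no feature dominates. We
then construct tests that have the correct level in finite samples over whole classes
of unimodal distributions, and we find how far apart two Gaussian clusters with known
covariance must be before any such test can succeed. For unimodal densities and fixed
$n$, the Mahalanobis distance must be of larger order than $p$. By comparison, a
balanced mixture has two modes as soon as this distance exceeds $2$ \citep{RL}. The
main step is the construction of densities with convex level sets whose samples
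cannot be told from samples of two distant Gaussian clusters.

Section 2 describes the tests, states the results and compares them with earlier
work. Section 3 gives examples, and Section 4 discusses what remains open. All proofs
are in the Appendix.

\section{Methods}

\subsection{The Null Hypotheses and the Tests}

Let $X$ be an $n\times p$ matrix with rows $X_1,\dots,X_n$. Under the null hypothesis
the rows are i.i.d.\ from a unimodal distribution. Requiring only a unique highest
point of the density would give an untestable hypothesis, because a spike of
arbitrarily small mass creates one. We use three classes built on the standard notions
in \citet{DJ} and \citet{OS}.
\begin{itemize}
\item $\cC$, the \emph{convex unimodal} laws, have a density whose upper level sets
are convex.
\item $\cS$, the \emph{star unimodal} laws, have a density that is nonincreasing along
every ray from some point.
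\item $\cU_k$, for $k\ge1$, consists of the laws whose one-dimensional projections are
all $k$-unimodal. A variable is \emph{$k$-unimodal about $m$} if it is distributed as
$m+U^{1/k}Z$, with $U$ uniform on $(0,1)$ and independent of $Z$.
\end{itemize}
The classes are affine invariant, and $\cC\subset\cS\subset\cU_p$ (see A2). The class
$\cU_1$ consists of the \emph{linear unimodal} laws, whose projections are unimodal in
the usual sense. It contains all log-concave and multivariate $t$ laws. A p-value
$\hat p$ is \emph{valid} for a class if $\Pr(\hat p\le\alpha)\le\alpha$ for every
$\alpha$ and every law in the class.

Under the alternative,
\begin{equation}\label{model}
X_i=\nu+z_i\mu+\xi_i ,
\end{equation}
where $\mu\neq0$ and the $\xi_i$ are independent with mean zero and covariance $\Sigma$.
The labels $z_i\in\{0,1\}$ are fixed and unknown, and the two groups have sizes $n_1$
and $n_2$. We also consider i.i.d.\ sampling from the Gaussian mixture
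\[
F=\eta N(\nu,\Sigma)+(1-\eta)N(\nu+\mu,\Sigma),\qquad
\Delta=(\mu^T\Sigma^{-1}\mu)^{1/2}.
\]
The proportion $\eta\in(0,1)$ is fixed throughout.

\paragraph{The UNPCI test.} The cluster index $CI(X)$ is the smallest ratio of
within-cluster to total sum of squares over all splits of the rows into two groups.
We use the reference distribution from the proof of Theorem 5 of \citet{HB}. Let
$\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and suppose the feature variances
$v_j=\lambda_j+\eta(1-\eta)\mu_j^2$ are known. Let $X^s$ be $X$ with each column
standardized to mean zero and mean square one. Put
\[
X^0_{ij}=\sqrt{\frac{v_j}{1+h_j^2}}\,\bigl(X^s_{I_{ij},j}+h_j\epsilon_{ij}\bigr),
\qquad \hat p_{\rm UNPCI}=\Pr\{CI(X^0)\le CI(X)\mid X\}.
\]
Here the $I_{ij}$ are uniform on $\{1,\dots,n\}$ and the $\epsilon_{ij}$ are standard
normal, all independent. The bandwidths $h_j\ge0$ may be any functions of $X$, such as
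the critical bandwidths of \citet{Sil} used by UNPCI.

\paragraph{The pair test.} This test is intended for small $n\ge4$. It looks for two
tight pairs of observations that are far from each other.
\begin{enumerate}
\item For distinct indices $a,b,c,d$ and any $i,j\notin\{b,d\}$, put $w=X_i-X_j$ and
\[
e_{abcdij}=\frac{\max\{|w^T(X_a-X_b)|,\ |w^T(X_c-X_d)|\}}{|w^T(X_a-X_c)|},
\]
with the value $\infty$ if the denominator is zero.
\item Report $\hat p_k=\min\{1,\ 8kn^6\min e_{abcdij}\}$.
\end{enumerate}

\paragraph{The flank tests.} These tests are intended for larger $n$. They ask whether
the inner flanks of the two clusters are both too steep.
\begin{enumerate}
\item Split the first $\lceil n/2\rceil$ observations into two groups by single
linkage, and let $w$ be the difference of the group means. For an interval $J$, let
$N(J)$ count the remaining observations with $w^TX_i\in J$.
\item Put $r_\alpha=2\sqrt{\log(8n^2/\alpha)}$. For real $x\ne o$, call $x$
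\emph{steep from $o$} if, for some $b$ with the sign of $x-o$,
\begin{equation}\label{steep}
\sqrt{N(J+b)}-r_\alpha>\Bigl(1+\frac{b}{x-o}\Bigr)^{(p-1)/2}
\bigl(\sqrt{N(J)}+r_\alpha\bigr),
\end{equation}
where $J$ is the closed interval with endpoints $x$ and $x+b$.
\item Reject $\cS$ if there are $x<o<y$ with both $x$ and $y$ steep from $o$. Reject
$\cC$ if there are $x<y$ with each steep from the other.
\item Let $\hat p_{\cS}$ and $\hat p_{\cC}$ be the infima of the levels
$\alpha\in(0,1)$ at which these rejections occur, or $1$ if there are none.
\end{enumerate}

\subsection{Theoretical Properties}

We begin with the UNPCI test itself.

\stmt{Theorem 1} In model \eqref{model}, let $n\ge3$ and $n_1,n_2\ge1$. Suppose the
entries $\xi_{ij}$ are independent and continuous, with variances $\lambda_j$ and
$\E\xi_{ij}^4\le\kappa\lambda_j^2$.

(a) For all such $n$, all $p$ and any bandwidths,
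\[
\E\,\hat p_{\rm UNPCI}\le C\,\frac{\sum_jv_j^2}{\|\mu\|^4},
\]
where $C$ depends only on $\kappa$ and $\pi_0=\min\{\eta(1-\eta),n_1n_2/n^2\}$.

(b) Fix $n$, the labels and $\kappa$, and suppose $\max_jv_j^2/\sum_jv_j^2\to0$ as
$p\to\infty$. Then $\hat p_{\rm UNPCI}\to0$ in probability if and only if
$\|\mu\|^4/\sum_jv_j^2\to\infty$.
\medskip

When $\mu=(a,\dots,a)^T$ and the $v_j$ are bounded, part (a) gives
$\E\hat p_{\rm UNPCI}=O(1/p)$. This contains Theorem 5 of \citet{HB}, without its
normality, trace and bandwidth assumptions. The next result adds control of the size.

\stmt{Theorem 2} (a) For all $n\ge4$ and all $p$, the p-values $\hat p_k$,
$\hat p_{\cS}$ and $\hat p_{\cC}$ are valid for $\cU_k$, $\cS$ and $\cC$, respectively.

(b) In model \eqref{model}, let $n$ be fixed, with $n_1,n_2\ge2$, and let $\Sigma$ be
arbitrary and unknown. The index $k$ may depend on $p$. Then $\hat p_k\to0$ in
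probability if
\[
k\,\frac{(\mu^T\Sigma\mu)^{1/2}+\tr\Sigma}{\|\mu\|^2}\to0 .
\]
If $n_1,n_2\ge3$, then $\tr\Sigma$ may be replaced by $\{\tr(\Sigma^2)\}^{1/2}$.
\medskip

Note that $\mu^T\Sigma\mu\le\|\mu\|^2\{\tr(\Sigma^2)\}^{1/2}$. So for $k=1$ and
$n_1,n_2\ge3$, the condition is just $\|\mu\|^4/\tr(\Sigma^2)\to\infty$. Under the
linear unimodal null, then, a valid p-value achieves the fixed-$n$ consistency of
Theorem 1, and it needs neither independent features nor known variances.

For unimodal \emph{densities} we must take $k=p$. Our main results show that this cost
cannot be avoided. Say that $F$ is \emph{undetectable} against a class $\cH$ if
\[
\sup_\psi\Bigl\{\E_F\psi-\sup_{P\in\cH}\E_P\psi\Bigr\}\to0\qquad(p\to\infty),
\]
where $\psi$ ranges over all tests based on $n$ i.i.d.\ observations. These tests may
depend on every parameter of $F$. In Theorems 3 and 4, $\Sigma$ is positive definite and
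known up to a scalar, and our tests are applied to $\Sigma^{-1/2}X_i$. By affine
invariance, a wrong choice of $\Sigma$ does not affect their validity.

\stmt{Theorem 3} Fix $n$, let $p\to\infty$, and let $\cH$ be $\cC$ or $\cS$. Consider
model \eqref{model} with Gaussian noise and $n_1,n_2\ge2$. There is a sequence of
p-values that are valid for $\cH$ and tend to zero in probability if and only if
$\Delta/p\to\infty$. In that case the pair test with $k=p$ provides one. If
$\Delta/p\to0$, then $F$ is undetectable against $\cH$.
\medskip

When $n$ grows, the transition has a sharp constant, and the constant depends on the
class.

\stmt{Theorem 4} Let $n,p\to\infty$ with $\log n=o(p)$, and let the data be i.i.d.\
from $F$. Fix $\varepsilon\in(0,1)$ and put
\[
\Delta_*=\frac{p}{\sqrt{2\log n}} .
\]

(a) If $\Delta\ge2(1+\varepsilon)\Delta_*$, then $\Pr(\hat p_{\cS}\le1/n)\to1$. If
$\Delta\le2(1-\varepsilon)\Delta_*$, then $F$ is undetectable against $\cS$.

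(b) If $\Delta\ge(1+\varepsilon)\Delta_*$, then $\Pr(\hat p_{\cC}\le1/n)\to1$. If
$\Delta\le(1-\varepsilon)\Delta_*$ and $n=o(p^{1/3})$, then $F$ is undetectable against
$\cC$.

(c) There is an absolute constant $c_0>0$ such that $F$ is undetectable against $\cC$
if $\Delta\le c_0\Delta_*/\log^2n$ and $\log n=o(p^{1/5})$.
\medskip

The lower bound in (a) follows from an explicit approximation.

\stmt{Proposition 1} For all $p$, $\eta$ and $\Delta$, some $P\in\cS$ has total variation
distance
\[
\TV(F,P)\le\frac{e^{-q}}{2eq},\qquad q=\frac{2p^2}{\Delta^2+8p}.
\]

The lower bounds for $\cC$ are harder. The level sets of a convex unimodal density are
nested, so those that carry one cluster must contain the other. The convex hull of two
distant balls of equal radius has nearly all of its volume between them, which would
fill the gap. We therefore replace one Gaussian cluster by a random convex unimodal law.
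A sample from this law looks Gaussian, but its support is narrower than the Gaussian
ball in almost every direction. Taking the convex hull of this support with a distant
ball then adds very little volume.

\subsection{Existing Cluster Significance Testing Methods}

The cluster index test and the asymptotic setting of \citet{HB} come from the SigClust
method of \citet{Liu}, which has a Gaussian null. \citet{Huang} improved its covariance
estimate, and \citet{Kimes} extended it to hierarchical clustering. \citet{CBW} studied
its power for fixed $p$ and found regions where it is inconsistent. Minimax detection
rates against a Gaussian null are given by \citet{VA}. The published version of UNPCI
\citep{HVB} builds its reference distribution with a Gaussian copula and an estimated
covariance. Theorem 1, like the result it extends, does not cover estimated covariances.

Several methods address shape-constrained nulls directly. \citet{Dunn} give tests of
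log-concavity that are valid in finite samples. This null is much smaller than $\cC$.
\citet{GS} test linear unimodality by choosing a direction on one part of the sample and
applying the dip test to the other. \citet{KL} propose a test of $k$-unimodality based on
random projections and distances. The closest finite-sample work is that of \citet{PK},
who construct confidence sets for the mode of a multivariate $k$-unimodal law. An empty
set would reject that model. We do not know of earlier work that determines how the
separation needed to reject $\cS$ or $\cC$ depends on the dimension.

Some of our ingredients are borrowed. The pair test uses the fact that a unimodal density
must be small far from its mode, which also underlies the interval of \citet{Edel}. The
flank tests combine sample splitting, as in \citet{GS}, with simultaneous comparisons of
intervals, in the spirit of \citet{DW} and \citet{PK}. The random convex set in Lemma 3 is
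a Poisson version of the body of \citet{Naz}, which \citet{Chen} used for lower bounds on
testing convexity of sets. We use many more half-spaces, so that the body keeps only a
tiny fraction of the Gaussian mass.

\section{Examples}

The following statements are consequences of the theorems. No simulations were run.

\paragraph{Spherical noise.} Let $n$ be fixed with $n_1,n_2\ge3$, let the noise be
$N(0,I)$, and let $\mu=(a_p,\dots,a_p)^T$, so that $\Delta=|a_p|\sqrt p$. After rescaling,
Theorem 5 of \citet{HB} requires $\Delta\ge p^{1/2+\delta}$ for some $\delta>0$. By Theorem 1,
UNPCI is consistent exactly when $\Delta/p^{1/4}\to\infty$. The valid p-value $\hat p_1$ is
consistent under the same condition. A p-value that is valid for $\cC$ or $\cS$ needs
$\Delta/p\to\infty$.

\paragraph{Decaying variances.} Let $\mu=(a,\dots,a)^T$ and $\lambda_j=j^{\beta-1}$ with
$0<\beta<1$, a case covered by that theorem. Then $\Delta$ is of order $p^{1-\beta/2}=o(p)$.
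Suppose a test rejects with probability tending to one whenever both Gaussian clusters are
represented in the sample. By Theorem 3, its size over $\cC$ is at least
$1-\eta^n-(1-\eta)^n-o(1)$. No change of statistic or reference distribution can repair this.

\paragraph{A finite sample.} The low-dimensional ``Normal clustered'' design of \citet{HB}
has $n=200$, $p=100$ and $\Delta^2=120$, so the means are about eleven standard deviations
apart. Here $q>21.7$. If the labels are drawn independently, Proposition 1 shows that the
power of any test exceeds its size over $\cS$ by less than $10^{-9}$.

\section{Discussion}

In high dimensions, the meaning given to ``unimodal'' decides what a cluster significance
test can do. If all projections are required to be unimodal, valid testing is possible at
separations as small as those in Theorem 1, for fixed $n$ and at least three observations per
cluster. If only the density is required to be unimodal, the separation must be nearly
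proportional to $p$ for any sample size polynomial in $p$. This favors linear unimodality as
the null hypothesis for data with many features.

Two questions remain open. For $\cC$ we have the sharp constant only when $n=o(p^{1/3})$. For
larger $n$ our bounds differ by a factor of order $\log^2n$, and we do not know which is closer
to the truth. Also, while the lower bounds apply when $\Sigma$ is unknown, the tests that match
them use $\Sigma$ up to a scalar. Finally, the constants in the pair and flank tests were chosen
to keep the proofs short, and they would need refinement for routine use.

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection*{A1. Proof of Theorem 1}

We may take $\nu=0$. Write $M=\|\mu\|^2$, $V=\sum v_j^2$, $\tau=\sum\lambda_j$ and
$\tau_0=\sum v_j$. Then $\tau_0\ge\max(\tau,\pi_0M)$ and $\mu_j^2\le v_j/\pi_0$. Let $H$ be the
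$n\times n$ centering matrix, and put $G=HXX^TH$ and $G^0=HX^0X^{0T}H$.

For a split of the rows, let $u$ be the centered indicator of one group, scaled to unit length.
The between-cluster sum of squares is $u^TGu$. With $A_u=uu^T-H/(n-1)$,
\[
D(X):=1-\frac1{n-1}-CI(X)=\frac{\max_u\langle G,A_u\rangle}{\tr G}.
\]
We have $\|A_u\|_F\le1$, $\langle H,A_u\rangle=0$ and $u^TA_uu\ge1/2$. If $u_0$ corresponds to the
true split, then
\[
\E G=\tau H+\frac{n_1n_2}{n}Mu_0u_0^T,\qquad \E(G^0\mid X)=\tau_0H .
\]
Define $R=\|G-\E G\|_F+|\tr(G-\E G)|$, and define $R^0$ in the same way from $G^0-\tau_0H$.

\emph{Moment bounds.} Suppose $y$ has mean $m$ and independent entries with variance $\lambda$ and
fourth central moment at most $\kappa\lambda^2$. For symmetric $A$,
\begin{equation}\label{quad}
\var(y^TAy)\le2(\kappa+2)\lambda^2\|A\|_F^2+8\lambda\|Am\|^2 .
\end{equation}
Summing over columns, each entry of $XX^T$ has variance at most $CV$, and $\var(\tr G)\le CnV$.
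Hence $\E R^2\le Cn^2V$.

Let $k_j=n^{-1}\sum_i(X^s_{ij})^4$, which is at most $n$. Given $X$, the kurtosis of $X^0_{ij}$ is
\[
\frac{k_j+6h_j^2+3h_j^4}{(1+h_j^2)^2}\le\max(k_j,3)
\]
for every bandwidth. The sample variance $S_j^2$ of column $j$ has mean at least $\pi_0v_j$ and, by
\eqref{quad}, variance at most $Cv_j^2/n$. So $\Pr(S_j^2<\pi_0v_j/2)\le C/n$. The fourth central
sample moment has expectation at most $Cv_j^2$. Splitting on this event gives $\E k_j\le C$. Applying
\eqref{quad} conditionally on $X$ now gives $\E(R^0)^2\le Cn^2V$.

\emph{Part (a).} Suppose $R$ and $R^0$ are both at most $\pi_0^2nM/20$. Then
$\langle G,A_{u_0}\rangle\ge\pi_0nM/4$, $\tr G\le2n\tau_0/\pi_0$ and $\tr G^0\ge n\tau_0/2$. Also
$\langle G^0,A_u\rangle\le R^0$ for all $u$. Therefore
\[
D(X)\ge\frac{\pi_0^2M}{8\tau_0}>\frac{\pi_0^2M}{10\tau_0}\ge D(X^0).
\]
By Markov's inequality, $\E\hat p_{\rm UNPCI}=\Pr\{D(X^0)\ge D(X)\}\le CV/M^2$.

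\emph{Part (b).} Only necessity remains. Pass to a subsequence on which $M=O(\sqrt V)$. Since
$\tau_0\ge V/\max_jv_j$, we have $\tau_0/\sqrt V\to\infty$. So both $\tr G$ and $\tr G^0$ equal
$(n-1)\tau_0\{1+o_P(1)\}$. There is also a constant $K$ such that
$\max_u\langle G,A_u\rangle\le K\sqrt V$ with probability at least $1/2$.

Put $A=A_{u_0}$. It is nonzero and its rows sum to zero, so it has a nonzero off-diagonal entry.
Given $X$, the variable $\langle G^0,A\rangle$ is a sum of $p$ independent centered quadratic forms,
one for each column. The diagonal and off-diagonal parts of each form are uncorrelated, so the $j$th
has variance at least $2v_j^2\sum_{i\ne l}A_{il}^2$. Its third absolute moment is at most $Cv_j^3$,
because $|X^s_{ij}|\le\sqrt n$. Since $\sum v_j^3/V^{3/2}\to0$, the Berry--Esseen theorem gives
$\Pr\{\langle G^0,A\rangle\ge2K\sqrt V\mid X\}\ge c$ for all large $p$, uniformly in $X$. Thus
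$\E\hat p_{\rm UNPCI}\ge c/2-o(1)$, and the p-value does not tend to zero. \hfill$\square$

\subsection*{A2. Proof of Theorem 2}

We first record two facts about the classes. A law in $\cC$ is a mixture of the uniform laws on the
closures $K_t$ of its level sets of positive volume. These sets are compact, convex and nested. They
have a common point, so $\cC\subset\cS$. A law that is star unimodal about $m$ is the law of
$m+U^{1/p}Z$ for a random vector $Z$ independent of $U$ \citep[Chapter 2]{DJ}. Its projections are
therefore $p$-unimodal about the projections of $m$, and $\cS\subset\cU_p$.

Next, if $T$ is $k$-unimodal about $m$, then to the right of $m$ it has the density
$g(m+t)=kt^{k-1}\E(Z^{-k};Z>t)$, and similarly to the left. Hence
\begin{equation}\label{dens}
g(x)\le k/|x-m| ,
\end{equation}
and $g(x)/|x-m|^{k-1}$ is nonincreasing as $x$ moves away from $m$. In particular, for $m\le o<y$,
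$b>0$ and $J=[y,y+b]$,
\begin{equation}\label{ratio}
\Pr(T\in J+b)\le\Bigl(1+\frac b{y-o}\Bigr)^{k-1}\Pr(T\in J).
\end{equation}
The mirror image of \eqref{ratio} holds to the left of $m$.

\emph{Validity of the pair test.} Fix the six indices and condition on all rows except $X_b$ and $X_d$.
Suppose the denominator $B$ of $e_{abcdij}$ is positive. The variables $w^TX_b$ and $w^TX_d$ are
$k$-unimodal about a common point $m$. One of $w^TX_a$ and $w^TX_c$ is at least $B/2$ from $m$. For
$t\le1/4$, the interval of radius $tB$ around that point has probability at most $2tB\cdot4k/B$, by
\eqref{dens}. So $\Pr(e_{abcdij}\le t)\le8kt$. A union bound over at most $n^6$ choices gives validity.

\emph{Validity of the flank tests.} Condition on $w$. Let $P_w$ be the projected law and
$n'=\lfloor n/2\rfloor$. We use the relative deviation inequalities of Vapnik and Chervonenkis
\citep[Theorem 5.1]{BBL}. For a class of sets with growth function $S$ and the empirical law $\hat P$
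of $n'$ observations from $P$, each of $\sup(P-\hat P)/\sqrt P$ and $\sup(\hat P-P)/\hat P^{1/2}$
exceeds $t$ with probability at most $4S(2n')e^{-n't^2/4}$. For intervals, $S(2n')\le n^2$. So with
probability at least $1-\alpha$,
\begin{equation}\label{vc}
\bigl|\sqrt{N(J)}-\sqrt{n'P_w(J)}\bigr|\le r_\alpha\quad\text{for all intervals }J.
\end{equation}
On this event, \eqref{steep} implies that $P_w$ violates \eqref{ratio}, or its mirror image, with $k=p$.

Under $\cS$, the law $P_w$ is $p$-unimodal about some $m$. Let $x<o<y$. If $m\le o$, then $y$ is not
steep from $o$. If $m\ge o$, then $x$ is not. So the test does not reject.

Under $\cC$, let $I_t$ be the projection of $K_t$, and let $x<y$. We claim that either every $I_t$ that
meets $[y,\infty)$ contains $x$, or every $I_t$ that meets $(-\infty,x]$ contains $y$. Otherwise one
interval would meet $[y,\infty)$ and lie in $(x,\infty)$, while another would meet $(-\infty,x]$ and lie
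in $(-\infty,y)$. Neither would contain the other, contrary to nestedness.

In the first case, each $K_t$ whose projection meets $[y,\infty)$ contains a point that projects to $x$,
and the uniform law on $K_t$ is star unimodal about that point. Thus \eqref{ratio} holds with $o=x$ for
every component, and hence for $P_w$. So $y$ is not steep from $x$. In the second case, $x$ is not steep
from $y$. Again the test does not reject.

\emph{Part (b).} Take $a,b$ with label $1$ and $c,d$ with label $0$, and let $(i,j)=(a,c)$. Both inner
products in the numerator, and also $w^T(X_a-X_c)-\|\mu\|^2$, are sums of boundedly many terms
$\pm\mu^T\xi_l$ and $\pm\xi_l^T\xi_{l'}$. These have expected absolute values at most
$(\mu^T\Sigma\mu)^{1/2}$ and $\tr\Sigma$, respectively. Hence $ke_{abcdij}\to0$ in probability.

If $n_1,n_2\ge3$, take $i$ and $j$ to be further members of the two groups. Then only terms with
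$l\ne l'$ occur, and for these $\E(\xi_l^T\xi_{l'})^2=\tr(\Sigma^2)$. \hfill$\square$

\subsection*{A3. Convex unimodal laws that imitate a mixture}

Let $N_0=N(0,I_p)$. By affine invariance we may assume
$F=\eta N(\Delta e_1,I)+(1-\eta)N_0$. Write $B_r$ for the centered ball of radius $r$, $|K|$ for volume,
$\kappa_d$ for the volume of the unit ball of $\R^d$, and $h_K(\theta)=\max_{x\in K}\theta^Tx$. Let
$\sigma$ be the uniform law on the unit vectors orthogonal to $e_1$. We take $p\geq4$ and use the
following standard facts.
\begin{itemize}
\item Urysohn's inequality \citep{Sch}: a compact convex set $K\subset\R^d$ has
$|K|\le\kappa_d\bar h^d$, where $\bar h$ is the average of $h_K$ over the unit sphere.
\item A uniform unit vector in $\R^d$ satisfies $\Pr(\theta_1>t)\le e^{-dt^2/2}$.
\item For $g\sim N_0$, $\Pr(\|g\|>\sqrt p+t)\le e^{-t^2/2}$. A $p\times p$ standard Gaussian matrix has
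operator norm at most $3\sqrt p$ with probability at least $1-e^{-p/2}$.
\item $N_0$ is the mixture of the uniform laws on $B_R$ with $R^2\sim\chi^2_{p+2}$, and
$\Pr(|R-\sqrt p|>t)\le Ce^{-t^2/4}$.
\end{itemize}

Call a law $Q$ \emph{$(\gamma,\beta)$-narrow} if it has a density with convex upper level sets that
vanishes outside a compact convex set $K\subset B_{7\sqrt p}$ satisfying
\[
\sigma\{\theta:h_K(\theta)>(1-\gamma)\sqrt p\}\le\beta .
\]
Lemma 1 reduces the lower bounds to finding narrow laws whose samples look Gaussian. Lemmas 2 and 3
construct such laws.

\stmt{Lemma 1} Let $0<\gamma<1$, $0<\delta\le1/2$ and $\beta\le1/p$. Put $A=\Delta+7\sqrt p$, and let
$0<s\le(1-\delta)^2\gamma p/A$. Suppose a random law $Q$ is $(\gamma,\beta)$-narrow with probability at
least $1-\epsilon$, and $\TV(\E Q^{\otimes n},N_0^{\otimes n})\le\epsilon$. Then every test $\psi$ satisfies
\[
\E_F\psi\le(1+\omega)^n\sup_{P\in\cC}\E_P\psi+2\epsilon+Cne^{-\gamma^2\delta^2p/4},
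\]
where $C$ is absolute and
\[
\omega=C\Bigl[\frac1s\exp\Bigl\{-\frac{s^2}{2(1+\delta)^2}\Bigr\}+p\beta A\Bigr].
\]

\noindent\textit{Proof}. Fix a narrow $Q$ with its set $K$. Let $Q'$ and $K'$ be their translates by
$\Delta e_1$. Let $C_r$ be the convex hull of $B_r\cup K'$, and let $\tilde N$ have density
$f(x)=\E\{1_{C_R}(x)/|C_R|\}$, with $R$ as above. The sets $C_r$ are convex and nested and all contain
$K'$. So $f$ has convex upper level sets and equals its maximum on $K'$. Each upper level set of the
density of
\[
P_Q=\eta Q'+(1-\eta)\tilde N
\]
is therefore an upper level set of $f$ or of the density of $Q'$. Hence $P_Q\in\cC$.

We claim that
\begin{equation}\label{vol}
|C_r|\le(1+\omega)|B_r|\quad\text{whenever }|r-\sqrt p|\le\gamma\delta\sqrt p .
\end{equation}
For such $r$ we have $\sqrt p/2\le r\le(1+\delta)\sqrt p$ and $s\le\sqrt p/7<r$. We also have
\[
r\{r-(1-\gamma)\sqrt p\}\ge(1-\delta)^2\gamma p\ge sA .
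\]
Let $\theta\perp e_1$ be a unit vector with $h_K(\theta)\le(1-\gamma)\sqrt p$, and let $|u|\le s$. The
half-space
\[
\{x:ux_1+\sqrt{r^2-u^2}\,\theta^Tx\le r^2\}
\]
contains $B_r$. It contains $K'$ because $sA+r(1-\gamma)\sqrt p\le r^2$. So it contains $C_r$. Take $u$ to
be the point of $[-s,s]$ nearest to $t$. Then the section of $C_r$ at $x_1=t$ has support function at
$\theta$ bounded by
\[
\rho(t)=\begin{cases}\sqrt{r^2-t^2},&|t|\le s,\\[2pt]
(r^2-s|t|)_+/\sqrt{r^2-s^2},&|t|>s.\end{cases}
\]
At the other directions $\theta$, which have measure at most $\beta$, the support function is at most
$7\sqrt p\le14r$. The sections are empty for $|t|>A$. Urysohn's inequality in $\R^{p-1}$ gives
\[
|C_r|\le\kappa_{p-1}\int_{-A}^A\{\rho(t)+14\beta r\}^{p-1}dt
\le\kappa_{p-1}\int_{\R}\rho(t)^{p-1}dt+Cp\beta A\,\kappa_{p-1}r^{p-1}.
\]
The second step uses $\rho\le r$ and $p\beta\le1$. In the last integral, the range $|t|\le s$ contributes
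at most $|B_r|$. Also
\[
\int_s^\infty\Bigl\{\frac{\rho(t)}r\Bigr\}^{p-1}dt
=\frac{r^2}{sp}\Bigl(1-\frac{s^2}{r^2}\Bigr)^{(p+1)/2}
\le\frac3s\exp\Bigl\{-\frac{s^2}{2(1+\delta)^2}\Bigr\}.
\]
Since $\kappa_{p-1}/\kappa_p\le\sqrt p$, we have $\kappa_{p-1}r^{p-1}\le2|B_r|$. This proves \eqref{vol}.

Let $N'$ be the part of the mixture $N_0$ that comes from radii in the range of \eqref{vol}. Then
$N'\le(1+\omega)\tilde N$, and $N_0-N'$ has mass at most $Ce^{-\gamma^2\delta^2p/4}$. For narrow $Q$ it
follows that
\[
\int\psi\,d\{\eta Q'+(1-\eta)N_0\}^{\otimes n}
\le(1+\omega)^n\E_{P_Q}\psi+Cne^{-\gamma^2\delta^2p/4}.
\]
A mixture sample can be generated from $n$ labels and $n$ draws from each component. So the average of
the left side over $Q$ is within $\epsilon$ of $\E_F\psi$. Discarding the laws $Q$ that are not narrow
costs a further $\epsilon$. \hfill$\square$

\stmt{Lemma 2} Fix $\delta\in(0,1/2]$, and let $p\to\infty$ with $n=o(p^{1/3})$. There is a random law
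$Q$ such that $\TV(\E Q^{\otimes n},N_0^{\otimes n})\to0$ and $Q$ is $(1-\delta,\beta)$-narrow with
probability tending to one, where $\beta=p\exp\{-(p-1)\delta^2/288\}$.

\medskip\noindent\textit{Proof}. We build a convex unimodal law that is concentrated near $m$
orthonormal vectors, and then apply a Gaussian matrix. Let $m=\lceil np^{1/3}\rceil$, which is at most
$p/2$ for large $p$, and let $b=(p+1)/(p-m+1)\le2$. For $0<t\le\delta/6$ and $1\le i\le m$, define
\[
K_i=\Bigl\{(bu,y)\in\R^m\times\R^{p-m}:\ u\ge0,\ \sum_lu_l\le1,\
\|y\|\le\sum_{l\le i}t^{m+1-l}u_l\Bigr\}.
\]
These are convex bodies with $K_1\subset\dots\subset K_m$. The equal mixture $Q_0$ of their uniform laws
is therefore in $\cC$. Let $Z$ be a $p\times p$ standard Gaussian matrix, and let $Q$ be the image of
$Q_0$ under $Z$. Almost surely $Q\in\cC$.

\emph{Narrowness.} Suppose $\|Z\|\le3\sqrt p$. Then $K=ZK_m$ lies in $B_{7\sqrt p}$, and
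\[
h_K(\theta)\le2\max_{l\le m}|\theta^TZe_l|+\delta\sqrt p/2 .
\]
Each event $|\theta^TZe_l|>\delta\sqrt p/4$ has $\sigma$-measure at most
$2\exp\{-(p-1)\delta^2/288\}$. A union bound gives the stated $\beta$.

\emph{Total variation.} Let $W_1,\dots,W_n$ be i.i.d.\ from $Q_0$, with Gram matrix $\Gamma$. Given these
vectors, the matrix with rows $ZW_a$ has $p$ independent $N(0,\Gamma)$ columns. Its Kullback--Leibler
divergence from $N_0^{\otimes n}$ is $\frac p2(\tr\Gamma-n-\log\det\Gamma)$. This is at most
$\frac p2\|\Gamma-I\|_F^2$ when $\|\Gamma-I\|_F\le1/2$. By Pinsker's inequality,
\begin{equation}\label{gram}
\TV(\E Q^{\otimes n},N_0^{\otimes n})\le\E\min\{1,\sqrt p\,\|\Gamma-I\|_F\}.
\end{equation}
The integrand is bounded and continuous in the $W_a$, and for each $p$ we may take $t$ as small as we
wish. So it suffices to bound the right side under the weak limit of $Q_0$ as $t\to0$.

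Under the uniform law on $K_i$, the density of $u$ is proportional to
$(\sum_{l\le i}t^{i-l}u_l)^{p-m}$. In the limit, $y=0$ and this density is proportional to $u_i^{p-m}$.
This is a Dirichlet law, with $u_i\sim\mathrm{Beta}(p-m+1,m)$ and $u_l\sim\mathrm{Beta}(1,p)$ for $l\ne i$.

Let $i_a$ be the component from which $W_a$ is drawn. These indices are distinct except with probability
$n^2/m$. Condition on distinct values, and write $W_a=\chi_ae_{i_a}+\zeta_a$ with $\zeta_a\perp e_{i_a}$.
The beta moments give
\[
0\le\chi_a\le2,\quad\E\chi_a=1,\quad\var\,\chi_a\le\frac{4m}{p^2},\quad
\E\zeta_{al}^2\le\frac C{p^2},\quad\E\|\zeta_a\|^4\le\frac{Cm^2}{p^4}\le\frac C{p^2}.
\]
For $a\ne a'$,
\[
\Gamma_{aa}-1=\chi_a^2-1+\|\zeta_a\|^2,\qquad
\Gamma_{aa'}=\chi_a\zeta_{a'i_a}+\chi_{a'}\zeta_{ai_{a'}}+\zeta_a^T\zeta_{a'} .
\]
Hence $\E\|\Gamma-I\|_F^2\le C(nm+n^2)/p^2$. The limit of the right side of \eqref{gram} is thus at most
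$n^2/m+C\sqrt{nm/p}\le Cnp^{-1/3}$, which tends to zero. \hfill$\square$

\stmt{Lemma 3} Let $n,p\to\infty$ with $\log n=o(p^{1/5})$. Put $L^2=30\log(np)$ and
$\gamma=10^{-3}L^{-4}$. There is a random law $Q$ such that
$\TV(\E Q^{\otimes n},N_0^{\otimes n})\to0$ and $Q$ is $(\gamma,e^{-cp/L^2})$-narrow with probability
tending to one.

\medskip\noindent\textit{Proof}. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail
function. Put $r_0=(1+\gamma)\sqrt p$, $m_0=p/(4L^2)$ and $a=m_0/\bar\Phi(L)$. Let $\Pi$ be a Poisson
process on $\R^p$ with intensity measure $\Lambda=aN_0$. Define
\[
H_y=\{g:g^Ty>Lr_0\},\qquad K=\{y\in B_{r_0}:\Pi\cap H_y=\emptyset\}.
\]
The set $K$ is compact and convex and contains a neighborhood of the origin. For $\|y\|=r\le r_0$ we have
$\Lambda(H_y)=m(r):=a\bar\Phi(Lr_0/r)\le m_0$.

Let $\phi_0$ be the density of $N_0$ conditioned on $B_{r_0}$. Since $ne^{-\gamma^2p/2}\to0$, we may
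replace $N_0$ by $\phi_0$ in the total variation claim. Define
\[
f(y)=\phi_0(y)e^{m(\|y\|)}1_K(y),\qquad T=\int f,
\]
and let $Q$ have density $f/T$.

\emph{Convex unimodality.} Put $u=Lr_0/r\ge L$. The function $u^3\varphi(u)$ decreases for $u\ge\sqrt3$,
and $\varphi(L)\le2L\bar\Phi(L)$. So
\[
\frac{m'(r)}r=\frac{au^3\varphi(u)}{L^2r_0^2}\le\frac{aL\varphi(L)}{r_0^2}
\le\frac{2L^2m_0}{r_0^2}\le\frac12 .
\]
Thus $m(r)-r^2/2$ decreases on $[0,r_0]$. The upper level sets of $f$ are intersections of $K$ with balls,
and $Q\in\cC$.

\emph{Total variation.} We use a second moment argument under a planted law $\Pr_*$. Under this law,
$Y_1,\dots,Y_n$ are i.i.d.\ from $\phi_0$, and $\Pi$ is then conditioned to have no point in
$H=\bigcup_iH_{Y_i}$. The conditioned process is Poisson with $\Lambda$ restricted to the complement of
$H$. For further independent draws $Y,Y'$ from $\phi_0$,
\[
\E_*T=\E e^{\Lambda(H_Y\cap H)}\ge1,\qquad
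\E_*T^2=\E e^{\Lambda(H_Y\cap H_{Y'})+\Lambda((H_Y\cup H_{Y'})\cap H)} .
\]
The last exponent never exceeds $\Lambda(H_Y)+\Lambda(H_{Y'})\le2m_0\le p/16$.

Suppose $y,y'\in B_{r_0}$ have directions $\theta,\theta'$ with $\theta^T\theta'\le1/2$. Then
$H_y\cap H_{y'}\subset\{g:g^T(\theta+\theta')>2L\}$ and $\|\theta+\theta'\|\le\sqrt3$. Since
$e^{u^2/2}\bar\Phi(u)$ is decreasing,
\[
\Lambda(H_y\cap H_{y'})\le a\bar\Phi(2L/\sqrt3)\le m_0e^{-L^2/6}\le n^{-5}.
\]
The $2n+1$ pairs $(Y,Y')$, $(Y,Y_i)$ and $(Y',Y_i)$ all satisfy the angle condition except with
probability $(2n+1)e^{-p/8}$. Therefore
\[
\E_*(T-1)^2\le\E_*T^2-1\le Cn^{-4}+3ne^{-p/16},
\]
and $\Pr_*(T>t_n)\to0$ for $t_n=1+n^{-3/2}$.

For fixed $y_1,\dots,y_n\in B_{r_0}$, the probability that all lie in $K$ is
$e^{-\Lambda(\cup_iH_{y_i})}\ge e^{-\sum_im(\|y_i\|)}$. Hence
\[
\E\Bigl\{1(T\le t_n)\prod_if(y_i)\Bigr\}\ge
\Pr(T\le t_n\mid y_1,\dots,y_n\in K)\prod_i\phi_0(y_i).
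\]
Integrating against any test $\psi$ gives
\[
\E\int\psi\,dQ^{\otimes n}\ge t_n^{-n}\Bigl\{\int\psi\,\phi_0^{\otimes n}-{\Pr}_*(T>t_n)\Bigr\}.
\]
Since $t_n^n\to1$, the total variation distance tends to zero.

\emph{Narrowness.} Fix a unit vector $\theta$, and let $J$ be the number of points $g\in\Pi$ with
$g^T\theta>L+1/L$. This is a Poisson variable with mean $\{e^{-1}+o(1)\}m_0$. Given $J$, the components of
these points orthogonal to $\theta$ have a sum $S\sim N(0,JI_{p-1})$. So, except with probability
$e^{-cm_0}$, we have $J\ge m_0/8$ and $\|S\|\le2\sqrt{Jp}$.

On this event, suppose some $y\in K$ has $\theta^Ty>(1-\gamma)\sqrt p$. Then
$\theta^Ty>(1-2\gamma)r_0$, so the component of $y$ orthogonal to $\theta$ has norm at most
$2\sqrt\gamma\,r_0$. Adding the $J$ constraints $g^Ty\le Lr_0$ gives
\[
J(L+1/L)(1-2\gamma)-4\sqrt{Jp\gamma}\le JL .
\]
Since $p/J\le32L^2$, this implies $1/L\le4\gamma L+23\sqrt\gamma\,L<0.74/L$, a contradiction. Thus
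$\Pr\{h_K(\theta)>(1-\gamma)\sqrt p\}\le e^{-cm_0}$ for each $\theta$. Fubini's theorem and Markov's
inequality finish the proof. \hfill$\square$

\subsection*{A4. Proof of Theorem 3}

After whitening, the condition of Theorem 2(b) with $k=p$ reads $p(\Delta+p)/\Delta^2\to0$. It holds when
$\Delta/p\to\infty$, and the pair test is valid because $\cC\subset\cS\subset\cU_p$.

For the other claims it suffices to treat $\cC$. Apply Lemmas 1 and 2 with $\gamma=\delta=1/2$ and
$s=p/(8A)$. If $\Delta/p\to0$, then $s\to\infty$ and $\omega\to0$, so $F$ is undetectable.

If $\Delta/p$ is bounded along a subsequence, then $s$ is bounded away from zero and $\omega$ is bounded
along it. Any valid p-value then satisfies $\Pr_F(\hat p\le\alpha)\le C\alpha+o(1)$, with $C$ independent
of $\alpha$. Under $F$, the given label vector has a fixed probability $\pi_z>0$. So in model
\eqref{model}, $\Pr(\hat p\le\alpha)\le C\alpha/\pi_z+o(1)$. Taking $\alpha$ small shows that $\hat p$ does
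not tend to zero. \hfill$\square$

\subsection*{A5. Proof of Proposition 1}

We may assume that $\Sigma=I$ and that the two means are opposite. Let $\phi$ be the density of either
component, with mean $\theta$ of norm $\Delta/2$. Put $\phi^*(x)=\sup_{t\ge1}\phi(tx)$. This function is
nonincreasing along rays from the origin, and
\[
0\le\phi^*(x)-\phi(x)\le\int_1^\infty\{x^T\nabla\phi(tx)\}_+dt .
\]
Integrate over $x$ and substitute $y=tx$. With $g\sim N_0$ and $W=-\|g\|^2-\theta^Tg$, this gives
\[
\int(\phi^*-\phi)\le\frac1p\int\{y^T\nabla\phi(y)\}_+dy=\frac{\E W_+}p .
\]
For $u>0$ we have $W_+\le e^{uW}/(eu)$ and
\[
\E e^{uW}=(1+2u)^{-p/2}\exp\Bigl\{\frac{u^2\Delta^2}{8(1+2u)}\Bigr\}
\le\exp\{-pu+u^2(p+\Delta^2/8)\}.
\]
The choice $u=2q/p$ gives $\int(\phi^*-\phi)\le e^{-q}/(2eq)$. Mix the two functions $\phi^*$ with weights
$\eta$ and $1-\eta$, and normalize. The resulting law is in $\cS$ and is within this distance of $F$.
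\hfill$\square$

\subsection*{A6. Proof of Theorem 4}

Take $\Sigma=I$ and put $\ell=\sqrt{2\log n}$. Then $\ell=o(\sqrt p)$ and $\Delta_*=p/\ell$, so both
$\sqrt p$ and $\ell$ are $o(\Delta_*)$.

\emph{Power in (a) and (b).} With probability tending to one, all noise vectors have norm at most
$2\sqrt p$, and both clusters appear in the first half of the sample. Single linkage then recovers the two
groups, and $w$ is within $4\sqrt p$ of $\pm\mu$. So after an affine change of variable, $P_w$ is a mixture
of $N(0,1)$ and $N(\Delta',1)$ with fixed weights, where $\Delta'/\Delta\to1$. Take $\alpha=1/n$ and work on
the event \eqref{vc}, which has probability at least $1-1/n$ under any sampling law.

Choose $\delta>0$ with $1-\delta>1/(1+\varepsilon)$. Put $x=(1-\delta)\ell$, $y=\Delta'-x$, $b=-1$ and
$J=[x-1,x]$. Since $\Delta'/\ell\to\infty$, normal tail estimates give
\[
n'P_w(J)=n^{1-(1-\delta)^2+o(1)},\qquad
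\frac{P_w(J-1)}{P_w(J)}=\exp\{(1-\delta+o(1))\ell\}.
\]
Because $r_\alpha=O(\ell)$, the ratio
$\{\sqrt{N(J-1)}-r_\alpha\}/\{\sqrt{N(J)}+r_\alpha\}$ equals $\exp\{(1-\delta+o(1))\ell/2\}$.

Take $o=\Delta'/2$ in (a) and $o=y$ in (b). In both cases $o-x$ is at least $(1+\varepsilon)p/\ell$ times a
factor tending to one. So
\[
\limsup\frac2\ell\log\Bigl(1+\frac1{o-x}\Bigr)^{(p-1)/2}\le\frac1{1+\varepsilon}<1-\delta .
\]
Hence $x$ is steep from $o$ for all large $n$. By symmetry, $y$ is steep from $\Delta'/2$ in (a) and from $x$
in (b). Both tests therefore reject at level $1/n$.

\emph{Lower bound in (a).} In Proposition 1,
$q\ge\ell^2/\{2(1-\varepsilon)^2+4\ell^2/p\}$, which eventually exceeds $\log n$. So
$\TV(F^{\otimes n},P^{\otimes n})\le ne^{-q}/(2eq)\to0$.

\emph{Lower bound in (b).} Choose $\delta\in(0,1/2]$ with $(1+\delta)(1-\varepsilon)<(1-\delta)^3$. Apply
Lemmas 1 and 2 with $\gamma=1-\delta$ and $s=(1+\delta)\ell$. The condition on $s$ holds eventually, because
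$A\le\{1-\varepsilon+o(1)\}p/\ell$. Then $n\omega\le C/\ell+Cnp\beta A\to0$, and the other error terms in
Lemma 1 also vanish.

\emph{Part (c).} By passing to subsequences, we may assume that either $n\le p^{1/4}$ throughout or
$n>p^{1/4}$ throughout. The first case is covered by (b). In the second, $\log(np)\le5\log n$, so the value
of $\gamma$ in Lemma 3 is at least $c/\log^2n$. Apply Lemmas 1 and 3 with $\delta=1/2$ and $s=3\ell/2$. The
condition on $s$ becomes
\[
\Delta+7\sqrt p\le\gamma\Delta_*/6 .
\]
It holds eventually if $c_0$ is small enough, because $\log^5n=o(p)$ gives
$\sqrt p=o(\Delta_*/\log^2n)$. The same assumption makes $\gamma^2p$ and $p/L^2$ of larger order than
$\log(np)$. Hence $n\omega\to0$ and $ne^{-\gamma^2p/16}\to0$, and $F$ is undetectable against $\cC$.
\hfill$\square$

\end{document}
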